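\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{An Elementary Proof of the High-Rate Lower Bound\\ for Distributed Quantization in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-rate lower bound of Shirazinia, Chatterjee and Skoglund on the mean-square error of distributed, fixed-rate quantization of compressed sensing (CS) measurements. The sources are two correlated Gaussian $K$-sparse vectors in $\mathbb{R}^N$ with a common, uniformly drawn support. The proof uses no multiterminal coding theorem and no entropy inequality. It bounds the contribution of one codevector by the volume of a ball and sums over the codebook. The bound is obtained with no error term, and with a constant factor to spare, once the rate exceeds $\log_2\binom{N}{K}$ by an amount that depends only on $K$ and the (finite) correlation ratio.
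\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors that observe related sparse signals can each take a few linear measurements, quantize them separately, and leave the reconstruction to a fusion center (FC). Shirazinia, Chatterjee and Skoglund \cite{SCS} studied such a compressed sensing (CS) system with two terminals, each using a vector quantizer (VQ). Their main theorem \cite[Theorem~2]{SCS} says that, asymptotically in the quantization rate, the end-to-end mean-square error (MSE) is at least the larger of two quantities: the error of the best estimator from unquantized measurements, and an explicit function of the rate.

That function is the quadratic Gaussian two-encoder distortion formula of Wagner \textit{et al.} \cite{WTV}, evaluated at the rate left after describing the support. The proof, which \cite{SCS} defers to \cite{SCSlong}, rests on the converse in \cite{WTV}. Wang \textit{et al.} \cite{WCW} gave another proof of the sum-rate converse by comparing error covariance matrices, and Courtade \cite{Courtade} derived it from a strengthened entropy power inequality. Whichever is used, this route needs a multiterminal converse. It must also justify charging for the support when a code does not transmit it.

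Our starting point is instead high-resolution quantization theory, in which Zador's formula \cite{Zador,GL} gives the optimal distortion and comparison of cells with balls gives an explicit lower bound \cite{Gersho,YTG}. The weight function and the constant below come from that theory. Two later works are closest to ours. For a single sparse source, the corresponding constant appears in \cite[eq.~(14)]{JSCC}, where the support is taken as known and sent separately. Aydin \cite[Theorem~1.7]{Aydin} extended Zador's theorem to rectifiable measures; combined with the ball comparison, that general theorem would also give our limiting coefficient. Finally, our inequality \eqref{eq:pointwise} is the weak-duality inequality familiar from the $k$-median problem, see, e.g., \cite{JV}. None of these results is assumed in the proof.

In this work, we observe that the theorem already follows from the size of the decoder's codebook. The loss caused by quantizing in a fixed dimension is a constant factor, and at high rate it outweighs the term that \cite{WTV} contributes for separate encoding. For the model of \cite{SCS}, with fixed sparsity and correlation ratio, our contributions are: \textit{(1) A self-contained proof of the bound at all sufficiently high rates, for arbitrary encoders and decoders. (2) A rate threshold that does not depend on the sensing matrices or the noise. (3) An improvement of the quantization term by a constant factor in the same high-rate regime.}

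\section{Source Model and MMSE Estimation for CS}\label{sec:model}

In this section, we recall the model of \cite{SCS}. A support $\cS$ is drawn uniformly from the family $\Omega$ of $K$-element subsets of $\{1,\ldots,N\}$, where $1\le K\le N$. The sources and their measurements are
\begin{equation}\label{eq:model}
\bX_l=\mathbf{\Theta}+\mathbf{Z}_l,\quad
\mathbf{Y}_l=\mathbf{\Phi}_l\bX_l+\mathbf{W}_l,\quad l\in\{1,2\}.
\end{equation}
Given $\cS$, the vectors $\mathbf{\Theta},\mathbf{Z}_1,\mathbf{Z}_2\in\mathbb{R}^N$ vanish outside $\cS$. Their entries on $\cS$ are independent zero-mean Gaussians with variances $\sigma_\theta^2,\sigma_z^2,\sigma_z^2$, respectively, and $\sigma_\theta^2+\sigma_z^2=1$. The matrices $\mathbf{\Phi}_l\in\mathbb{R}^{M\times N}$ are fixed, and $\mathbf{W}_l$ is Gaussian noise, possibly zero. The \textit{correlation ratio} is $\rho\triangleq\sigma_\theta^2/\sigma_z^2\in[0,\infty)$, and we put $r\triangleq\rho/(1+\rho)<1$.

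Stack the sources as $\bX\triangleq[\bX_1^\top\ \bX_2^\top]^\top\in\mathbb{R}^{2N}$. A support $\cS$ selects $2K$ coordinates of $\mathbb{R}^{2N}$. For $\bc\in\mathbb{R}^{2N}$, let $\bc_\cS\in\mathbb{R}^{2K}$ be its restriction to these coordinates. For $\bu\in\mathbb{R}^{2K}$, let $\bu^\cS\in\mathbb{R}^{2N}$ be the vector that equals $\bu$ on these coordinates and zero elsewhere. Then $\bX=\mathbf{U}^\cS$, where $\mathbf{U}$ is independent of $\cS$ and has the density
\begin{equation}\label{eq:density}
p(\bu)=\frac{e^{-\bu^\top\mathbf{\Sigma}^{-1}\bu/2}}{(2\pi\sqrt{1-r^2})^{K}},\quad
\mathbf{\Sigma}\triangleq\begin{bmatrix}\mathbf{I}_K&r\mathbf{I}_K\\ r\mathbf{I}_K&\mathbf{I}_K\end{bmatrix}.
\end{equation}

The CS reconstruction distortion is the error of the minimum mean-square error (MMSE) estimator,
\begin{equation}\label{eq:Dcs}
D_{cs}\triangleq\frac{1}{2K}\,\mathbb{E}\big[\|\bX-\mathbb{E}[\bX|\mathbf{Y}_1,\mathbf{Y}_2]\|_2^2\big].
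\end{equation}
We shall not need a closed form for this estimator.

\section{System Description}\label{sec:system}

Terminal $l$ maps its measurement vector $\mathbf{Y}_l$ to one of $2^{R_l}$ indexes, and the total rate is $R\triangleq R_1+R_2$ bits/vector. The FC maps the pair of indexes to a reconstruction $\widehat{\bX}=[\widehat{\bX}_1^\top\ \widehat{\bX}_2^\top]^\top$. Hence $\widehat{\bX}$ is a function of $(\mathbf{Y}_1,\mathbf{Y}_2)$ with values in a \textit{codebook} $\mathcal{C}\subset\mathbb{R}^{2N}$ of size $|\mathcal{C}|\le2^R$. The codevectors need not be sparse. The end-to-end MSE is
\begin{equation}\label{eq:D}
D\triangleq\frac{1}{2K}\,\mathbb{E}\big[\|\bX-\widehat{\bX}\|_2^2\big].
\end{equation}
With the abbreviation
\begin{equation}\label{eq:tau}
\tau\triangleq2^{-\left(R-\log_2\binom NK\right)/K},
\end{equation}
the quantization term in \cite[Theorem~2]{SCS} reads
\begin{equation}\label{eq:Dq}
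D_q^{(lb)}\triangleq\sqrt{(1-r^2)\tau^2+r^2\tau^4}.
\end{equation}

\section{Distributed Quantizer Analysis}\label{sec:analysis}

We first bound the contribution of a single codevector, and then sum over the codebook. Write $(t)_+\triangleq\max\{t,0\}$. Define the weight $g\triangleq p^{1/(K+1)}$ and, for $0<\eta<1$, the compact set
\[
\cT_\eta\triangleq\{\bu\in\mathbb{R}^{2K}:\ \eta\le|u_j|\le1/\eta\ \text{for all }j\}.
\]
Keeping the entries away from zero ensures that no codevector is close to source vectors with two different supports.

\begin{proposition}\label{prop:one}
There is $\lambda_0=\lambda_0(K,\rho,\eta)>0$ such that, for all $\lambda\ge\lambda_0$ and all $\bc\in\mathbb{R}^{2N}$,
\begin{multline}\label{eq:one}
\sum_{\cS\in\Omega}\int_{\cT_\eta}g(\bu)^K\big(1-\lambda g(\bu)\|\bu^\cS-\bc\|_2^2\big)_+\,d\bu\\
\le\frac{1}{(K+1)!}\left(\frac{(1+\eta)\pi}{\lambda}\right)^{K}.
\end{multline}
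\end{proposition}

\begin{proof}
Since $\ln g$ is uniformly continuous on $\cT_\eta$, there is $\varepsilon\in(0,\eta)$ such that $g(\bu)\le(1+\eta)g(\bv)$ whenever $\bu,\bv\in\cT_\eta$ and $\|\bu-\bv\|_2\le\varepsilon$. Take $\lambda_0\triangleq4/(\varepsilon^2\min_{\cT_\eta}g)$. Then the integrand in \eqref{eq:one} is positive only where $\|\bu^\cS-\bc\|_2<\varepsilon/2$.

If $\cS\ne\cS'$ and $\bu,\bv\in\cT_\eta$, then $\bu^\cS-\bv^{\cS'}$ has an entry of magnitude at least $\eta>\varepsilon$. So at most one support contributes to \eqref{eq:one}. Suppose that $\cS$ does. The set where its integrand is positive has diameter at most $\varepsilon$. On this set, therefore, $m\le g\le(1+\eta)m$, where $m>0$ is the infimum of $g$ over the set. As $\|\bu^\cS-\bc\|_2\ge\|\bu-\bc_\cS\|_2$, the left side of \eqref{eq:one} is at most
\begin{multline*}
(1+\eta)^Km^K\int_{\mathbb{R}^{2K}}\big(1-\lambda m\|\bu-\bc_\cS\|_2^2\big)_+\,d\bu\\
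\stackrel{(a)}{=}(1+\eta)^Km^K\int_0^1\frac{\pi^K}{K!}\Big(\frac{t}{\lambda m}\Big)^K dt,
\end{multline*}
where $(a)$ uses $(1-s)_+=\int_0^1\mathbf{1}\{s\le t\}\,dt$ for $s\ge0$, and the volume $\pi^Kh^K/K!$ of a ball of squared radius $h$ in $\mathbb{R}^{2K}$. The factor $m^K$ cancels, and what remains is the right side of \eqref{eq:one}.
\end{proof}

The case $\gamma=1$ of the following statement is \cite[Theorem~2]{SCS}.

\begin{theorem}\label{thm:main}
Consider the sources of Section~\ref{sec:model}. The constant
\begin{equation}\label{eq:gamma}
\gamma_K\triangleq\frac{(K!)^{1/K}}{K+1}\Big(1+\frac1K\Big)^{K+1}
\end{equation}
is at least $1+1/K$. For every $\gamma\in[1,\gamma_K)$, there is $R_0=R_0(K,\rho,\gamma)$ such that every system of Section~\ref{sec:system} with $R\ge\log_2\binom NK+R_0$ satisfies
\begin{equation}\label{eq:main}
D\ge\max\big\{\gamma D_q^{(lb)},\,D_{cs}\big\}.
\end{equation}
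\end{theorem}

\begin{proof}
The conditional mean minimizes the MSE among all functions of $(\mathbf{Y}_1,\mathbf{Y}_2)$, so $D\ge D_{cs}$. Also, $(1+1/j)^j$ increases with $j$, so
\[
\frac{(K+1)^K}{K!}=\prod_{j=1}^K\Big(1+\frac1j\Big)^j\le\Big(1+\frac1K\Big)^{K^2}.
\]
Taking $K$th roots gives $\gamma_K\ge1+1/K$.

It remains to show $D\ge\gamma D_q^{(lb)}$. Let $\delta(\mathbf{x})\triangleq\min_{\bc\in\mathcal{C}}\|\mathbf{x}-\bc\|_2^2$. Since $\widehat{\bX}\in\mathcal{C}$ and $p=g^{K+1}$,
\begin{equation}\label{eq:nearest}
2KD\ge\frac{1}{|\Omega|}\sum_{\cS\in\Omega}\int_{\cT_\eta}g(\bu)^{K+1}\delta(\bu^\cS)\,d\bu.
\end{equation}
For every $\bu$, $\cS$ and $\lambda>0$, we have
\begin{equation}\label{eq:pointwise}
1-\lambda g(\bu)\delta(\bu^\cS)\le\sum_{\bc\in\mathcal{C}}\big(1-\lambda g(\bu)\|\bu^\cS-\bc\|_2^2\big)_+,
\end{equation}
because the term of a nearest codevector is already at least the left side. Multiply \eqref{eq:pointwise} by $g(\bu)^K$, integrate over $\cT_\eta$, and average over $\cS$. With $A_\eta\triangleq\int_{\cT_\eta}g^K$ and $\lambda\ge\lambda_0$, this yields
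\begin{equation}\label{eq:key}
A_\eta-2K\lambda D\le\frac{1}{(K+1)!}\left(\frac{(1+\eta)\pi}{\lambda\tau}\right)^K,
\end{equation}
where we used \eqref{eq:nearest} on the left, and Proposition~\ref{prop:one} together with $|\mathcal{C}|/|\Omega|\le\tau^{-K}$ on the right. Choose
\[
\lambda=\frac{(1+\eta)\pi}{\tau\,(K!\,A_\eta)^{1/K}},
\]
which is at least $\lambda_0$ once $\tau$ is small enough in terms of $K,\rho,\eta$. The right side of \eqref{eq:key} becomes $A_\eta/(K+1)$, and hence
\begin{equation}\label{eq:linear}
D\ge b_\eta\tau,\qquad
b_\eta\triangleq\frac{(K!)^{1/K}A_\eta^{1+1/K}}{2\pi(K+1)(1+\eta)}.
\end{equation}
As $\eta\downarrow0$, monotone convergence and \eqref{eq:density} give
\[
A_\eta\to\int p^{\frac{K}{K+1}}=\big(2\pi\sqrt{1-r^2}\big)^{\frac{K}{K+1}}\Big(1+\frac1K\Big)^K,
\]
so that $b_\eta\to\gamma_K\sqrt{1-r^2}$. Since $\gamma<\gamma_K$ and $r<1$, we can fix $\eta=\eta(K,\rho,\gamma)$ with $b_\eta>\gamma\sqrt{1-r^2}$. For all $\tau$ below a positive threshold that depends only on $K,\rho,\gamma$, we then have
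\[
D\ge b_\eta\tau\ge\gamma\tau\sqrt{1-r^2+r^2\tau^2}=\gamma D_q^{(lb)}.
\]
By \eqref{eq:tau}, this condition on $\tau$ has the form $R\ge\log_2\binom NK+R_0$.
\end{proof}

A condition on the rate cannot be avoided, either here or in \cite{SCS}. If $R<\log_2\binom NK$, then $\tau>1$ and $D_q^{(lb)}>1$, whereas a decoder that always outputs zero attains $D=1$. Theorem~\ref{thm:main} establishes the asymptotic claim as an exact inequality at every sufficiently high rate, which also implies the limiting form $\liminf_{R\to\infty}D/D_q^{(lb)}\ge1$.

The number $R_0$ does not depend on $N$, $M$, the sensing matrices, the noise levels or the split of $R$ between the terminals. In particular, the theorem covers clean measurements, for which $D_{cs}$ may vanish. We allow $R_0$ to depend on $K$ and $\rho$ and, like \cite{SCS}, give no numerical threshold. The term $r^2\tau^4$ in \eqref{eq:Dq} is absorbed by the margin $\gamma_K>1$. Thus the argument bypasses the converse of \cite{WTV}, which concerns long blocks at a fixed rate per sample, and does not reprove it.

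\section{Conclusions}\label{sec:conclusion}

We proved the high-rate MSE lower bound of \cite{SCS} by integrating one pointwise inequality. The support cost $\log_2\binom NK$ arises because, away from small entries, a codevector can be close to source vectors of only one support. For fixed $K$ and $\rho<\infty$, the same argument shows that at high rate the quantization term can be multiplied by any constant below $\gamma_K$. For $K=2$, the sparsity level simulated in \cite{SCS}, this limiting factor is $\gamma_2=9\sqrt2/8$, or about $2$~dB.

\end{document}
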